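# The empirical characteristic function of a Gaussian sequence and Lehmer's problem

Claude

*Autonomous unpublished manuscript*

## Introduction, results, and discussion

Let $\{X_j\}$ be a stationary Gaussian sequence with mean zero, variance one and correlations

$$r_j=EX_0X_j=\int_{\mathbb T}z^j\,d\rho(z).$$

The spectral measure $\rho$ is a probability measure on the unit circle $\mathbb T$, invariant under conjugation. The sequence is mixing if and only if $r_j\to0$. It is ergodic if and only if $\rho$ has no atoms [14], or equivalently

$$R_n=\frac1n\sum_{j=1}^n r_j^2\to0 .$$

For $d\ge1$ and $t\in\mathbb R^d$ put $Y_j=(X_j,\dots,X_{j+d-1})$ and

$$C_n(t)=\frac1n\sum_{j=1}^n e^{i\langle t,Y_j\rangle},\qquad C(t)=Ee^{i\langle t,Y_1\rangle},\qquad \Delta_n(T)=\sup_{|t|\le T}|C_n(t)-C(t)|.$$

For independent, identically distributed observations, Csörgő and Totik [8] proved that $\Delta_n(T_n)\to0$ almost surely whenever $\log T_n=o(n)$, and that this range cannot be enlarged in general. Csörgő [7] supplied rates, of order $\sqrt{(\log T_n)/n}$ on large balls under a power tail condition; see also [19, 20]. His argument needs deviation probabilities that are exponentially small in $n$. Under long memory they need not be so small, even at a single $t$, and one might expect the admissible balls to shrink.

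We determine when they do. Say that the sequence has *property* (P) if $\Delta_n(T_n)\to0$ almost surely for every $d$ and every sequence $T_n\ge1$ with $\log T_n=o(n)$.

Empirical characteristic functions of dependent data were studied by Feuerverger [10], by Hesse [11] for linear processes, and by Beran and Ghosh [3] under long memory. Uniform laws of large numbers can be transferred to absolutely regular sequences by blocking [16], but a Gaussian sequence of that kind has a spectral density. We know of no earlier result on (P) for singular spectra. It turns out that, among ergodic Gaussian sequences, the only obstruction is arithmetic.

A *sign polynomial on* a set $J$ is a nonzero polynomial $p=\sum_{j\in J}p_jz^j$ with $p_j\in\{-1,0,1\}$. Write $\|p\|_\mu$ for the norm in $L^2(\mu)$, so that $\|p\|_\rho^2=\operatorname{Var}\sum p_jX_j$ for real $p$. Let $S_\mu(n,T)$ be the largest size of a set $J\subset\{1,\dots,n\}$ on which every sign polynomial satisfies $\|p\|_\mu>1/T$. The number $S=S_\rho$ takes over the role of the sample size.

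**Theorem 1.** *An ergodic Gaussian sequence has property* (P) *if and only if*

$$S(n,T)/\log T\to\infty\qquad\text{as}\quad \min(T,\,n/\log T)\to\infty .\tag{1}$$

*If* (1) *fails, then for each $\varepsilon>0$ there are $d$ and $T_n=e^{o(n)}$ such that $\limsup_n P\{\Delta_n(T_n)>1-\varepsilon\}=1$.*

The main work is to understand how (1) can fail. The Mahler measure of $D=a\prod(z-\alpha_i)$ is $M(D)=|a|\prod\max(1,|\alpha_i|)$. That of an algebraic number is the measure of its minimal polynomial over $\mathbb Z$.

**Theorem 2.** *Suppose that an ergodic Gaussian sequence does not have property* (P). *Then there are $c>0$ and monic polynomials $D_\nu\in\mathbb Z[z]$ of degrees $k_\nu\to\infty$ such that $M(D_\nu)\to1$ and*

$$\rho\big\{z:\ |D_\nu(z)|\le e^{-ck_\nu}\ \text{ and }\ z\text{ is within }\exp(-k_\nu^{1/5})\text{ of a zero of }D_\nu\big\}\to1 .$$

Lehmer's conjecture, which goes back to [13], asserts that the Mahler measures of the nonzero algebraic numbers other than roots of unity are bounded away from $1$. We denote by (L) its restriction to algebraic numbers on $\mathbb T$. This restriction contains the open problem of whether Salem numbers are bounded away from $1$. Let $\log_k$ be the $k$-fold iterated logarithm.

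**Theorem 3.** (i) *Every stationary Gaussian sequence with $r_j\log_4j\to0$ has property* (P).

(ii) *If* (L) *is true, then every stationary Gaussian sequence with $r_j\to0$ has property* (P).

Ergodicity alone is not enough, and the rate of ergodicity required can be given exactly.

**Theorem 4.** *Every stationary Gaussian sequence with $R_n=O(1/\log n)$ has property* (P). *For any $\omega_n\to\infty$ there is an ergodic Gaussian sequence with $R_n=O(\omega_n/\log n)$ for which* (P) *fails, even for $d=1$ and convergence in probability.*

These counterexamples are nearly periodic. Their spectral measures are carried by the set of Liouville type

$$\mathcal L=\{z\in\mathbb T:\ |z^q-1|\le\exp(-q^{1/5})\ \text{for infinitely many }q\}.$$

Whether there are others at logarithmic rates of ergodicity is precisely Lehmer's problem on the circle.

**Theorem 5.** *Fix $0<a<1$. Then* (L) *is true if and only if every stationary Gaussian sequence with $R_n=O((\log n)^{-a})$ and $\rho(\mathcal L)<1$ has property* (P). *If the full conjecture of Lehmer is true, every ergodic Gaussian sequence with $\rho(\mathcal L)<1$ has property* (P).

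The following examples use no conjecture.

**Example (1).** If $r_j=O((\log_3j)^{-a})$ for some $a>0$, then (P) holds by Theorem 3. This includes every power or logarithmic decay of the correlations, whether or not a spectral density exists.

**Example (2).** Let $\rho$ be the Cantor measure wrapped around $\mathbb T$. The sequence is not mixing, but $R_n$ decreases like a power of $n$, so (P) holds by Theorem 4.

**Example (3).** By Theorem 2, the spectral measure of an ergodic exception is carried by a set of Hausdorff dimension zero. Hence (P) holds whenever $\rho$ has no atoms and has a component of positive dimension, however small its mass.

We do not know whether (L) can be removed from Theorem 3(ii), and we do not claim a converse to that statement.

The probabilistic part of the proof combines the discretization in [7] with Rudin's Riesz product inequality and Hoeffding's averaging device. The arithmetic part uses the work of Regev and Stephens-Davidowitz [17] on stable lattices and the slicing theorem of Klartag and Lehec [12]. The idea that few distinct sums force approximation by algebraic numbers, and its connection with Mahler measure, comes from the work of Breuillard and Varjú [5, 6] on Bernoulli convolutions. A related interplay of thin spectra and integrality appears in [4].

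## Proof of Theorem 1

Let $\|p\|_2$ be the Euclidean norm of the coefficients of $p$, and $\|p\|_\infty$ its maximum modulus on $\mathbb T$. If $z,\zeta\in\mathbb T$ and $a\ge0$, then $|z-a\zeta|\ge(1+a)|z-\zeta|/2$. Hence for each polynomial $Q$ of degree at most $r$ there are $\zeta_1,\dots,\zeta_r\in\mathbb T$ with

$$|Q(z)|\ge\|Q\|_\infty\prod_{i=1}^r\frac{|z-\zeta_i|}2,\qquad z\in\mathbb T.\tag{2}$$

The first lemma is a reduction of Carathéodory's type.

**Lemma 1.** *Let $s\ge1$ be an integer with $S_\mu(N,T)\le s$. Let $H\ge n\ge s$ and $j_1,\dots,j_n\in\{1,\dots,N\}$, repetitions allowed. There is a set of at most $(6H/s)^{2s}$ real polynomials such that each $\sum p_iz^{j_i}$, with $p\in\mathbb Z^n$ and $\sum|p_i|\le H$, is within $nH/T$ of one of them in $L^2(\mu)$.*

*Proof.* If $p$ has more than $s$ nonzero coordinates, these support a nonzero $\eta\in\{-1,0,1\}^n$ with $\|\sum\eta_iz^{j_i}\|_\mu\le1/T$. Choose the sign of $\eta$ so that $\sum\eta_i\operatorname{sgn}p_i\ge0$, and put $u=\min\{|p_i|:\eta_ip_i>0\}$. The vector $p-u\eta$ has smaller support and no larger $\ell^1$-norm, and the polynomial has moved by at most $H/T$.

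After at most $n$ steps the support has at most $s$ elements. The number of possible outcomes is at most $\binom ns2^s\binom{\lfloor H\rfloor+s}s\le(6H/s)^{2s}$. ∎

**Sufficiency.** Assume (1). Fix $d$, $\varepsilon>0$ and an integer $A\ge16(2d+1)/\varepsilon^2$. Identify $t\in\mathbb R^d$ with $t(z)=\sum t_lz^{l-1}$. For a positive integer $m$ put $s=Am$ and $\gamma=e^{-m/(8d)}$. By (1) there is an integer $K$ such that, with $N=Km$, we have $S(N,1/\gamma)\ge20s$ for all large $m$. We claim that for all large $m$ and every $t\neq0$,

$$S_\mu(N,e^{m/2})>s,\qquad\text{where}\quad d\mu=|t|^{-2}|t(z)|^2\,d\rho .\tag{3}$$

Choose $20s$ indices such that the $2^{20s}$ polynomials with coefficients $0,1$ on them are more than $\gamma$ apart in $L^2(\rho)$. Apply (2) to $t$, with $r=d$. Treating the sets $|z-\zeta_i|\le2\gamma^2$ separately, we obtain for every sign polynomial $p$ on $\{1,\dots,N\}$

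$$\|p\|_\rho\le\gamma^{-2d}\|p\|_\mu+\max_i|p(\zeta_i)|+2N^2\gamma^2 .$$

If (3) fails, Lemma 1 divides our polynomials into at most $120^{2s}$ classes of diameter at most $2N^2\gamma^{4d}$ in $L^2(\mu)$. Divide each class into at most $(7N/\gamma)^{2d}\le e^s$ parts, on which each value at $\zeta_i$ varies by at most $\gamma/2$. For large $m$, the displayed inequality shows that a part contains at most one polynomial. Thus $2^{20s}\le120^{2s}e^s$, which is false. This proves (3).

Now let $|t|\ge e^m$. By (3) there is a set $J\subset\{1,\dots,N\}$ of size $s$ on which every sign polynomial has $\|pt\|_\rho\ge e^{m/2}$. Let $I$ be a subset of a translate of $J$, and let $\beta>0$ and $\theta\in\mathbb R$. Using $e^{\beta\cos x}\le\cosh\beta+\sinh\beta\cos x$ and expanding the product, we get for large $m$

$$E\exp\Big\{\beta\sum_{j\in I}\cos(\langle t,Y_j\rangle-\theta)\Big\}\le(\cosh\beta)^s\big(1+3^s\exp(-e^m/2)\big)\le2e^{\beta^2s/2}.$$

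Each of $1,\dots,N$ belongs to exactly $s$ of the $2N$ sets $(J+u)\cap[1,N]$, $-N<u\le N$. So Jensen's inequality gives the same bound for $E\exp\{\frac12\beta s\operatorname{Re}(e^{-i\theta}C_N(t))\}$. Optimizing in $\beta$ and using four values of $\theta$,

$$P\{|C_N(t)|\ge\varepsilon\}\le8e^{-s\varepsilon^2/16}\le 8e^{-(2d+1)m}.\tag{4}$$

Let $U_m$ be the supremum of $|C_{Km}(t)|$ over $e^m\le|t|\le e^{m+1}$. This shell has an $e^{-m}$-net of $O(e^{2dm})$ points. The function $C_N$ is $m$-Lipschitz unless $\max_{j\le N}|Y_j|>m$, and the probability of the latter event is summable in $m$. Hence (4) gives $\sum_mP\{U_m>2\varepsilon\}<\infty$.

Since $\rho$ has no atoms, $Y_1$ is nondegenerate. We may therefore choose $m_1$ so that $C(t)\le\varepsilon$ for $|t|\ge e^{m_1}$ and the event $B=\bigcup_{m\ge m_1}\{U_m>2\varepsilon\}$ has probability at most $\varepsilon$.

Let $\vartheta$ denote the shift. The functions $C_n$ and $n^{-1}\sum_{u=0}^{n-1}C_N\circ\vartheta^u$ differ by at most $2N/n$. Consequently

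$$\sup_{e^{m_1}\le|t|\le T_n}|C_n(t)-C(t)|\le3\varepsilon+\frac1n\sum_{u=0}^{n-1}\mathbf 1_B\circ\vartheta^u+\frac{2K\log T_n}n .$$

By the ergodic theorem the upper limit of the right side is almost surely at most $4\varepsilon$. The same theorem gives almost sure weak convergence of the empirical distributions, and hence uniform convergence on $|t|\le e^{m_1}$. This proves (P).

**Necessity.** Suppose that (1) fails. Since $S$ is nondecreasing in both arguments, there are a positive integer $A$ and a sequence of pairs of integers $(m,N)$ with

$$S(N,e^m)\le s:=Am,\qquad m\to\infty,\qquad N/m\to\infty,\qquad N\le m^2.\tag{5}$$

Choose an integer $K$ with $2(6K)^{-2/K}-1>1-\varepsilon/2$. Then choose $d>4A\log(6K)$, and then $b$ such that $C(t)\le\varepsilon/2$ for $|t|\ge b$. Put $n=Ks$ and $\mathcal G=b\,(\mathbb Z\cap[0,e^{m/2}])^d$.

Let $E'$ denote averaging over independent uniform $j_1,\dots,j_n\in\{1,\dots,N\}$ and $\xi,\xi'\in\{0,1\}^n$. With $W=\sum(\xi_i-\xi_i')Y_{j_i}$, every sample path satisfies

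$$\frac1{|\mathcal G|^2}\sum_{t,t'\in\mathcal G}\Big(\frac{1+\operatorname{Re}C_N(t-t')}2\Big)^n=E'\Big|\frac1{|\mathcal G|}\sum_{t\in\mathcal G}e^{i\langle t,W\rangle}\Big|^2 .\tag{6}$$

By Lemma 1 and the Cauchy–Schwarz inequality, a proportion at least $(6K)^{-2s}$ of the choices satisfies $\|\sum(\xi_i-\xi_i')z^{j_i}\|_\rho\le2n^2e^{-m}$. There are at most $(4N)^n$ choices. So, by the Gaussian tail bound, with probability tending to one we have $|W|\le e^{-3m/4}$ for all these choices at once. The right side of (6) is then at least $\frac12(6K)^{-2s}$.

The terms with $t=t'$ contribute at most $e^{-dm/2}=o((6K)^{-2s})$. Hence, for large $m$, there is a $t$ with $b\le|t|\le e^m$ and $\operatorname{Re}C_N(t)>1-\varepsilon/2$. Thus $P\{\Delta_N(e^m)>1-\varepsilon\}\to1$, while $m=o(N)$. ∎

## Proof of Theorem 2

Throughout this section $\rho$ has no atoms and (5) holds. Limits are taken along the sequence in (5).

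For a Euclidean lattice $\Gamma$, let $\det\Gamma$ be its covolume in its span, with $\det\{0\}=1$. Put $\Theta_\sigma(\Gamma)=\sum_{v\in\Gamma}e^{-\pi|v|^2/\sigma^2}$. A lattice is *stable* if its determinant is $1$ and every sublattice has determinant at least $1$. A quotient by a primitive sublattice is identified with the projection orthogonal to that sublattice. We use the following known facts; for the first three see [2, 17].

- **(F1)** Sublattices of a lattice satisfy $\det(\Lambda\cap\Lambda')\det(\Lambda+\Lambda')\le\det\Lambda\det\Lambda'$.
- **(F2)** Every lattice has a filtration by primitive sublattices whose successive quotients are $a_i\Sigma_i$, with $\Sigma_i$ stable and $a_1<a_2<\cdots$.
- **(F3)** By Poisson summation, $\Theta_\sigma(\Gamma+x)\le\Theta_\sigma(\Gamma)$ for every $x$. Hence $\Theta_\sigma(\Gamma)\le\Theta_\sigma(\Lambda)\Theta_\sigma(\Gamma/\Lambda)$ for primitive $\Lambda$. Also $\Theta_\sigma(\mathbb Z)\ge\sigma$, and the distribution on $\mathbb Z$ proportional to $e^{-\pi j^2/\sigma^2}$ has variance at most $\sigma^2/(2\pi)$.
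- **(F4)** A stable lattice of rank $k$ has covering radius at most $c\sqrt k$, with $c$ absolute. In [17, Section 6] this is proved with a constant controlled by the isotropic constants of convex bodies. These are uniformly bounded by [12, Theorem 1.2].

For $\Gamma$ of rank $n$ define

$$\Psi(\Gamma)=\min_{\Lambda\subset\Gamma}\{\log\det\Lambda+n-\operatorname{rank}\Lambda\}.$$

**Lemma 2.** *There is an absolute constant $c_0$ such that $\Theta_\sigma(\Gamma)\le\sigma^n\exp\{c_0n/\sigma^2-\Psi(\Gamma)\}$ for all $\sigma>0$.*

*Proof.* The Voronoi cell $V$ of a stable lattice $\Sigma$ of rank $k$ is symmetric and has volume one. By (F4) and Jensen's inequality,

$$\sigma^k=\sum_{v\in\Sigma}\int_Ve^{-\pi|v+x|^2/\sigma^2}dx\ge\Theta_\sigma(\Sigma)\,e^{-\pi c^2k/\sigma^2}.$$

In (F2) let $k_i=\operatorname{rank}\Sigma_i$ and $b_i=\min(a_i,e)$. Then (F3) gives

$$\Theta_\sigma(\Gamma)\le\prod_i\Theta_\sigma(b_i\Sigma_i)\le e^{c_0n/\sigma^2}\prod_i(\sigma/b_i)^{k_i}.$$

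Finally, $\sum k_i\log b_i=\log\det\Lambda+n-\operatorname{rank}\Lambda$, where $\Lambda$ is the member of the filtration made up of the quotients with $a_i\le e$. ∎

**Proposition 1.** *There is a constant $A_0$ with the following property. For each $0<\delta\le1/4$ there are a constant $A_1$ and, for all large $m$ in* (5), *a monic $D\in\mathbb Z[z]$ with $D(0)=\pm1$ such that*

(a) *$\deg D\le A_0m$ and $\log M(D)\le\delta$;*

(b) *for each integer $a\ge1$, the number $\kappa_a$ of distinct zeros of multiplicity at least $a$ satisfies $\kappa_a\le A_1m/a^2$;*

(c) *$\rho\{z:|D(z)|\le e^{-m/10}\|D\|_\infty\}\to1$.*

*Proof.* Let $\Gamma_n$ be the lattice of integer polynomials of degree less than $n$, with squared norm $\|p\|_2^2+e^m\|p\|_\rho^2$. Multiplication by $z$ preserves this norm, and all sublattices have determinant at least $1$.

*A bound for $\Psi$.* Let $s\le n\le N$ and $\sigma=\sqrt{n/s}$. By (F3) and Markov's inequality, the weights $e^{-\pi\|p\|_2^2/\sigma^2}$ of those $p$ with $\sum|p_j|\le n\sigma$ add up to at least $\sigma^n/2$. Apply Lemma 1 with $H=n\sigma$. Since $n^4e^{-m}\to0$, there is a real polynomial $y$ with

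$$\sum_{p\in\Gamma_n}\exp\Big\{-\frac\pi{\sigma^2}\big(\|p\|_2^2+e^m\|p-y\|_\rho^2\big)\Big\}\ge\frac{\sigma^n}4\Big(\frac{6n\sigma}s\Big)^{-2s}.$$

Embed $\Gamma_n$ in $\mathbb R^n\oplus L^2(\rho)$ by $p\mapsto(p,e^{m/2}p)$. The left side is then a sum over a translate of $\Gamma_n$, so it is at most $\Theta_\sigma(\Gamma_n)$. Lemma 2 gives, with $c_1$ absolute,

$$\Psi(\Gamma_n)\le c_1s\log(2n/s),\qquad s\le n\le N.\tag{7}$$

*Extraction of $D$.* By (F1), the function $f(\Lambda)=\log\det\Lambda-\operatorname{rank}\Lambda$ is submodular. Its minimizers in $\Gamma_n$ are therefore closed under addition. Let $\Lambda_n$ be the largest one; it is primitive.

We have $f(\Lambda_n\cap\Lambda_{n+1})\ge f(\Lambda_n)$, so $f(\Lambda_n+\Lambda_{n+1})\le f(\Lambda_{n+1})$ and $\Lambda_n\subset\Lambda_{n+1}$. The same argument applies to $z\Lambda_n$, which is a minimizer in $z\Gamma_n$. Thus

$$\Lambda_n+z\Lambda_n\subset\Lambda_{n+1}.\tag{8}$$

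If $V\subset\mathbb Q[z]$ has dimension $l\ge1$, then $\dim(V+zV)\ge l+1$. In case of equality $V$ has a basis $D,zD,\dots,z^{l-1}D$. Indeed, $V'=\{p\in V:zp\in V\}$ then has dimension $l-1$. If $l>1$, it follows that $V'+zV'=V$, and induction applies.

Put $u_n=n-\operatorname{rank}\Lambda_n\le\Psi(\Gamma_n)$. Choose an integer $K_0>c_1\log(2K_0)$. By (7), $u_{K_0s}<K_0s$. By (8) and the preceding paragraph, $u_n$ is nonincreasing from this index on. So for any fixed integer $K\ge3K_0$ there is an $n\in[Ks,2Ks)$ with $u_{n+1}=u_n$. For large $m$ this $n$ is less than $N$.

By (8), the case of equality above, and Gauss's lemma, $\Lambda_n$ has a basis $D,zD,\dots,z^{l-1}D$. We divide $D$ by a power of $z$ so that $D(0)\ne0$; this changes no Gram matrix. With $k=\deg D$ we have

$$k<K_0s,\qquad l\ge\max(2k,Ks/2).$$

Put $\psi=c_1s\log(4K)$. Let $\tau$ be the Gram determinant of this basis for the norm $\|\cdot\|_2$. Each Gram–Schmidt vector has the form $DQ$ with $Q$ monic, and $\|DQ\|_2\ge M(DQ)\ge M(D)$. Therefore

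$$1\le M(D)^{2l}\le\tau\le(\det\Lambda_n)^2\le e^{2\psi}.\tag{9}$$

Choose $K$ so that $2c_1K^{-1}\log(4K)\le\delta$. Then (a) holds with $A_0=K_0A$. Since $M(D)<2$, the extreme coefficients of $D$ are $\pm1$, and we take $D$ monic.

*Multiplicities.* Let $U$ be the $k$-dimensional space of real sequences $x=(x_j)_{j\ge1}$ satisfying the linear recurrence with characteristic polynomial $D$. Put $g_h(x)=\sum_{j\le h}x_j^2$ and use $x_1,\dots,x_k$ as coordinates, so that $g_k$ has the identity matrix.

The coefficient matrix of our basis has the form $(B_1\ B_2)$, with $B_2$ unitriangular of order $l$. The recurrence expresses $x_{k+1},\dots,x_{k+l}$ through the matrix $B=-B_2^{-1}B_1$. Hence

$$\det g_{k+l}=\det(I+B^{\top}B)=\det(I+BB^{\top})=\tau .$$

Lower the multiplicity of each zero of $D$ by $a$, or to zero if it is less than $a$. Let $k'$ be the degree of the resulting divisor of $D$, and $U'$ the solution space of its recurrence. The shift $\vartheta$ has determinant $\pm1$ on $U'$. The map $x\mapsto\tilde x=(j^ax_j)$ embeds $U'$ in $U$, and

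$$g_k(\tilde x)\le k^{2a}g_k(x),\qquad g_{k+l}(\tilde x)\ge(2k)^{2a}g_k(\vartheta^{2k}x).$$

On the image, the determinant of $g_{k+l}$ relative to $g_k$ is therefore at least $4^{ak'}$. All relative eigenvalues on $U$ are at least $1$, so interlacing gives $4^{ak'}\le\tau\le e^{2\psi}$. Since $k'\ge a\kappa_{2a}$, we get $\kappa_{2a}\le2\psi/a^2$. Together with $\kappa_1\le k$ and the monotonicity of $\kappa_a$, this proves (b).

*Smallness on the spectrum.* Let $y_1,\dots,y_l$ be the eigenvalues of $\|\cdot\|_\rho^2$ relative to $\|\cdot\|_2^2$ on the real span of the basis. By (9), $\prod(1+e^my_i)\le e^{2\psi}$. So at most $r=\lceil4\psi/m\rceil$ of them exceed $e^{-m/2}$, and $r$ does not depend on $m$. By the minimax principle there is a real $Q\ne0$ of degree at most $r$ with

$$\|DQ\|_\rho^2\le e^{-m/2}\|DQ\|_2^2\le e^{-m/2}\|D\|_\infty^2\|Q\|_\infty^2 .$$

Outside a set of $\rho$-measure at most $e^{-m/4}$ we thus have $|DQ|\le e^{-m/8}\|D\|_\infty\|Q\|_\infty$. By (2), $|Q|\ge m^{-r}\|Q\|_\infty$ on $\mathbb T$ outside $r$ discs of radius $2/m$. These discs have measure $o(1)$ because $\rho$ has no atoms. This proves (c). ∎

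We next locate the points at which $D$ is small. The use of the discriminant for such purposes is classical; compare [15].

**Lemma 3.** *Let $P\in\mathbb Z[z]$ be monic with $M(P)\le e$ and with simple zeros $\alpha_1,\dots,\alpha_k$, where $1\le k\le n$ and $n\ge3$. Put $\beta_i=\alpha_i$ if $|\alpha_i|\le1$ and $\beta_i=1/\bar\alpha_i$ otherwise, and let*

$$h_i=\sum_{j\ne i}\log^+\frac1{n|1-\beta_i\bar\beta_j|}.$$

*Then*

$$\sum_ih_i\le4k\log n,\qquad\log\|P\|_\infty\le4\sqrt k\log n,\qquad\Big|\sum_i\beta_i^l\Big|^2\le16lk\log n\quad(1\le l\le n).\tag{10}$$

*If $w\in\mathbb T$, $P(w)\neq0$, and $x=|w-\beta_i|=\min_j|w-\beta_j|$, then*

$$-\log|P(w)|\le3\sqrt k\,\big(\log n+\log^+(1/x)\big),\tag{11}$$

$$-\log|P(w)|\le\log^+(1/x)+h_i+9\sqrt k\log n.\tag{12}$$

*Proof.* Put $x_{ij}=|1-\beta_i\bar\beta_j|$. We have $x_{ij}\ge|\alpha_i-\alpha_j|/(\max(1,|\alpha_i|)\max(1,|\alpha_j|))$, and the discriminant is a nonzero integer. Hence $\sum_{i\ne j}\log x_{ij}\ge-2k$.

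Let $0<\gamma\le1/n$ and $u=1-\gamma$. For $|\zeta|\le1$,

$$\sqrt u\,\max(\gamma,|1-\zeta|)\le|1-u\zeta|\le|1-\zeta|+\gamma .\tag{13}$$

With $b_l=\sum_i\beta_i^l$ it follows that

$$0\le\sum_{l\ge1}\frac{u^l|b_l|^2}l=-\sum_{i,j}\log|1-u\beta_i\bar\beta_j|\le4k\log\frac1\gamma-\sum_{i\ne j}\log^+\frac\gamma{x_{ij}} .$$

Taking $\gamma=1/n$ gives the first and third bounds in (10). For any admissible $\gamma$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_j\log|1-u\beta_j\bar w|\Big|\le\sum_{l\ge1}\frac{u^l|b_l|}l\le2\sqrt k\log\frac1\gamma .$$

Now $|P(w)|=M(P)\prod x_j$, where $x_j=|w-\beta_j|=|1-\beta_j\bar w|$. The left side of (13), with $\gamma=1/n$, yields the second bound in (10). The right side yields

$$-\log|P(w)|\le2\sqrt k\log(1/\gamma)+\sum_j\log(1+\gamma/x_j).$$

The choice $\gamma=\min(1,x)/n$ proves (11). The choice $\gamma=n^{-4}$ proves (12), because $\log(1+n^{-4}/x_j)\le1/n+\log^+(1/(2nx_j))$ and $x_{ij}\le2x_j$. ∎

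Fix $\delta$ and take $D$ from Proposition 1. For $i\ge0$ let $Z_i$ be the set of zeros of $D$ that lie on $\mathbb T$ and have multiplicity at least $2^i$. Put

$$\lambda_i=2^{-3i/2}m/200,\qquad F_i=\{z\in\mathbb T:\operatorname{dist}(z,Z_i)\le e^{-\lambda_i}\}.$$

From now on $c$ denotes positive constants independent of $m$ and $i$. By (b),

$$|Z_i|\le A_1m4^{-i},\qquad\text{and}\qquad\lambda_i\ge cm^{1/4}\ \text{ whenever }\kappa_{2^i}\ge1.\tag{14}$$

**Proposition 2.** *There is a union $F^*$ of $O((\log m)^2)$ discs of radius $\exp(-cm^{1/4})$, centred at zeros of $D$, such that*

$$\rho\Big(F^*\cup\bigcup_iF_i\Big)\to1 .\tag{15}$$

*Moreover, $\rho\{|D|\le e^{-m/11}\}\to1$.*

*Proof.* Write $D=\prod_aP_a$, where $P_a\in\mathbb Z[z]$ is monic and has a simple zero at each zero of $D$ of multiplicity at least $a$. By Smyth's theorem [18], a nonzero algebraic integer that is not conjugate to its inverse has Mahler measure greater than $1.32$. Since $e^{1/4}<1.32$, the zeros of each $P_a$ are invariant under $\alpha\mapsto1/\bar\alpha$. We use Lemma 3 with $n=m^2$.

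By (10) and (b), $\log\|D\|_\infty=O(\sqrt m(\log m)^2)$. So the last assertion follows from (c).

Let $w\in\mathbb T$ satisfy $0<|D(w)|\le e^{-m/11}$. For $2^i\le a<2^{i+1}$, apply (10) to $P_{2^i}/P_a$ and sum over $a$ and $i$. This gives

$$\sum_i2^i\log|P_{2^i}(w)|\le\log|D(w)|+O(\sqrt m(\log m)^2)\le-m/12 .$$

Hence for some $i$ the polynomial $P=P_{2^i}$ satisfies $\log|P(w)|\le-4\lambda_i$. Its degree $k$ satisfies $\lambda_i/\sqrt k\ge cm^{1/4}$.

Let $\beta_j$ be nearest to $w$, at distance $x$. By (11), $x\le\exp(-cm^{1/4})$. By (12), for large $m$ either $h_j\ge\lambda_i$ or $x\le e^{-2\lambda_i}$. In the second case, if $|\beta_j|<1$, then two distinct zeros of $P$ give the same point $\beta_j$. Since $1-|\beta_j|^2\le2x$, we again have $h_j\ge\lambda_i$.

Thus either $w\in F_i$ or $h_j\ge\lambda_i$. By (10), the latter holds for $O(k\log m/\lambda_i)=O(\log m)$ indices $j$. There are $O(\log m)$ relevant values of $i$, and (15) follows. ∎

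All discs in (15) have radius at most $\exp(-cm^{1/4})$, while $\deg D\le A_0m$ with $A_0$ independent of $\delta$. Also $\deg D\to\infty$, since $\rho$ has no atoms. Letting $\delta\to0$ sufficiently slowly proves Theorem 2. ∎

## Proofs of Theorems 3, 4 and 5

For the positive assertions we suppose that (P) fails. By Theorem 1, (5) holds, and so does Proposition 2.

**Proof of Theorem 3.** Let $r_j\to0$. Put

$$j_0=\lceil\exp(m^{1/5})\rceil,\qquad\varepsilon=\max\Big(\frac1m,\ \sup_{j\ge j_0}|r_j|\Big)\to0 .$$

Let $v\ge j_0$ and $h=\lfloor1/\varepsilon\rfloor$. The function $h^{-1}\sum_{l=0}^{h-1}z^{lv}$ has modulus at least $1/2$ where $|z^v-1|\le\varepsilon$. Its squared norm in $L^2(\rho)$ is at most $3\varepsilon$. Hence

$$\rho\{|z^v-1|\le\varepsilon\}\le12\varepsilon,\qquad v\ge j_0.\tag{16}$$

We now use Dirichlet's theorem, as is classical in the theory of sets of uniqueness. Let $F$ be a union of $k$ discs of radius $e^{-\lambda}$ meeting $\mathbb T$, where $\lambda\ge cm^{1/4}$. Choose a point $\zeta\in\mathbb T$ in each disc. For any group of at most $\lambda/(2\log\lceil4\pi/\varepsilon\rceil)$ of these points, there is a multiple $v$ of $j_0$, with $j_0\le v\le j_0e^{\lambda/2}$, such that $|\zeta^v-1|\le\varepsilon/2$ throughout the group. For large $m$ we then have $|z^v-1|\le\varepsilon$ at all points of $\mathbb T$ in the corresponding discs. By (16),

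$$\rho(F)=O\Big(\varepsilon+\frac k\lambda\,\varepsilon\log\frac1\varepsilon\Big).\tag{17}$$

In particular $\rho(F^*)=O(\varepsilon)$.

Write $F_i=F_i'\cup F_i''$, where $F_i'$ consists of the discs centred at roots of unity and $F_i''$ of the others. The distinct orders $q$ of the roots of unity in $Z_i$ satisfy $\sum\varphi(q)\le|Z_i|$. Since $\varphi(q)\ge cq^{0.99}$, their product $v_i$ satisfies $\log v_i=O(|Z_i|^{0.51})$.

For the indices with $2^i\le m^{0.3}$ take $v=j_0v_0$. Then $\log v=O(m^{0.51})$, while $\lambda_i\ge cm^{0.55}$. For the remaining indices, the least of which is $i_1$, take $v=j_0v_{i_1}$. Then $\log v=O(m^{0.204})$, while $\lambda_i\ge cm^{1/4}$. In each case $|z^v-1|\le\varepsilon$ on all the sets $F_i'$ concerned. Therefore $\rho(\bigcup F_i')\le24\varepsilon$.

If (L) is true and $\delta$ is small enough, all the $F_i''$ are empty. This contradicts (15) and proves (ii).

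For (i) we use Dobrowolski's theorem [9], in the following weak form. A nonzero algebraic number of degree $k$ that is not a root of unity has $\log M\ge c(\log2k)^{-3}$. As a zero of $D$, such a number has multiplicity $O((\log m)^3)$. So $F_i''$ is empty unless $i=O(\log_2m)$.

These indices can be divided into $O(\log_3m)$ blocks of the form $I\le i\le5I/4$. The sets $F_i''$ of one block are covered by $k\le A_1m4^{-I}$ discs of radius $e^{-\lambda}$, where $\lambda=2^{-15I/8}m/200$. Thus $k/\lambda=O(2^{-I/8})$, and (17) gives

$$\rho\Big(\bigcup_iF_i''\Big)=O\Big(\varepsilon\log_3m+\varepsilon\log\frac1\varepsilon\Big).$$

This tends to zero if $r_j\log_4j\to0$, because $\log_4j_0\sim\log_3m$. Again (15) is contradicted. ∎

**The positive parts of Theorems 4 and 5.** We use the identity

$$\iint\Big|\frac1n\sum_{j=0}^{n-1}(z\bar w)^j\Big|^2d\rho(z)\,d\rho(w)=\frac1{n^2}\sum_{|j|<n}(n-|j|)r_j^2.\tag{18}$$

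The integrand is at least $1/4$ when $|z-w|\le1/n$. Suppose that $F\subset\mathbb T$ is covered by $k$ discs of radius $e^{-\lambda}$, and let $n=\lfloor e^\lambda/2\rfloor$. Splitting $F$ into $k$ pieces and using the Cauchy–Schwarz inequality, we get

$$\rho(F)^2\le4k\,(1/n+2R_n).\tag{19}$$

Hence $\rho(F^*)\to0$ if $R_n=O((\log n)^{-a})$ for some $a>0$.

Assume that $R_n=O(1/\log n)$. The sets in (15) have Lebesgue measure tending to zero, so $\rho$ is singular. Choose a compact Lebesgue null set $W\subset\mathbb T$ with $\rho(W)\ge1/2$.

Only $o(m)$ points of $Z_0$ lie within $o(1)$ of $W$. To see this, take a trigonometric polynomial $f\ge0$ with $f\ge1$ near $W$ and with arbitrarily small mean $\eta$. Sum its harmonic extension, which is nonnegative, over the points $\beta_j$ belonging to $P_1$. By the last bound in (10), the sum is at most $\eta A_0m+o(m)$.

Now (19) gives $\rho(F_i\cap W)\to0$ for each fixed $i$. By (14) it also gives $\rho(F_i)=O(2^{-i/4})$ uniformly in $i$. Hence $\sum_i\rho(F_i\cap W)\to0$, contrary to (15). This proves the first assertion of Theorem 4.

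Assume next that (L) is true and $R_n=O((\log n)^{-a})$. For small $\delta$ the sets $Z_i$ consist of roots of unity, and $\rho(\bigcup F_i)\to1$. If the full conjecture is true, the centres of the discs of $F^*$ are roots of unity as well, and no rate is needed.

In either case, all of $\rho$ but a mass $o(1)$ lies within $\exp(-cm^{1/4})$ of roots of unity of orders $q=O(m^{1.02})$. So $\rho$-almost every $z$ satisfies, for infinitely many $m$ and suitable such $q$,

$$|z^q-1|\le q\exp(-cm^{1/4})\le\exp(-q^{1/5}).$$

The middle expression tends to zero, so these $q$ are unbounded unless $z$ is a root of unity. Thus $\rho(\mathcal L)=1$. This proves the positive assertions of Theorem 5.

**The counterexamples.** Suppose that we are given $\alpha_\nu\in\mathbb T$ and integers $s_\nu\le N_\nu$, with $N_\nu/s_\nu\to\infty$, such that

$$\text{on every }s_\nu\text{-element subset of }\{1,\dots,N_\nu\}\text{ some sign polynomial vanishes at }\alpha_\nu.\tag{20}$$

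Given $\omega_n\to\infty$, choose a positive, nondecreasing, unbounded function $\omega$ on $[e,\infty)$ such that $\omega(n)\le\omega_n$ for large $n$ and $\omega(y)/\log y$ decreases to zero. Put $h(x)=\omega(1/x)/\log(1/x)$. Then $h$ is nondecreasing and $h(x)/x$ is nonincreasing on $(0,1/e]$.

We choose integers $q_\nu$ inductively, each so large that the inequalities below hold. Start from one arc of length $\ell_0=1$. Put $\ell_\nu=e^{-2s_\nu q_\nu}$. Inside each arc of generation $\nu-1$ select $\lfloor q_\nu\ell_{\nu-1}/10\rfloor$ arcs of length $\ell_\nu$, centred at solutions of $z^{q_\nu}=\alpha_\nu$.

The number of arcs of generation $\nu$ satisfies $G_\nu\ge q_\nu\ell_{\nu-1}G_{\nu-1}/20$. Since $\omega$ is unbounded, we can arrange that $1/G_\nu\le h(\ell_\nu)$. Let $\rho_0$ be the probability measure giving each of these arcs mass $1/G_\nu$. Let $\rho$ be the average of $\rho_0$ and its conjugate. Every arc $I$ satisfies

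$$\rho(I)\le\frac{2+q_\nu|I|}{G_\nu}\le\frac2{G_\nu}+\frac{20|I|}{\ell_{\nu-1}G_{\nu-1}} .\tag{21}$$

Taking $\ell_\nu\le|I|\le\ell_{\nu-1}$ gives $\rho(I)\le22h(|I|)$ for short arcs. Apply (18) with $2n$ in place of $n$. The right side is at least $R_n/2$, and the integrand is at most $\min(1,(n|z-w|)^{-2})$. Hence

$$R_n=O(h(1/n))=O(\omega_n/\log n),$$

and the Gaussian sequence with spectral measure $\rho$ is ergodic.

Put $m=q_\nu s_\nu$ and $N=q_\nu N_\nu$. Any $m$-element subset of $\{1,\dots,N\}$ has $s_\nu$ elements in one residue class modulo $q_\nu$. By (20), it carries a sign polynomial vanishing at all solutions of $z^{q_\nu}=\alpha_\nu$. This polynomial has $\|p\|_\rho\le N^2\ell_\nu\le e^{-m}$. So $S(N,e^m)<m$, and (P) fails by Theorem 1.

For Theorem 4 take $\alpha_\nu=1$, $s_\nu=2$ and $N_\nu=\nu+1$. To see the failure for $d=1$, write $q=q_\nu$. With probability tending to one, $|X_j-X_{j'}|\le e^{-7q/2}$ for all $1\le j,j'\le q^2$ that are congruent modulo $q$. Dirichlet's theorem gives an even integer $t$, with $2\le t\le2\cdot20^q$, such that $|e^{itX_j}-1|\le\pi/10$ for $1\le j\le q$. Then $\operatorname{Re}C_{q^2}(t)\ge1/2$, while $C(t)\le e^{-2}$. Thus $P\{\Delta_{q^2}(e^{4q})>1/3\}\to1$, and Theorem 4 is proved.

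Finally, suppose that (L) is false. Take algebraic integers $\alpha_\nu\in\mathbb T$, not roots of unity, with $1<M(\alpha_\nu)\to1$. Let $\alpha$ be one of them, of degree $k$. The subset sums of $\alpha,\dots,\alpha^N$ lie in $\mathbb Z[\alpha]$, and their images under an embedding $\alpha\mapsto\alpha'$ have modulus at most $N\max(1,|\alpha'|)^N$. Counting lattice points shows that there are $O_\alpha(N^kM(\alpha)^N)$ distinct sums. By the pigeonhole principle, (20) holds with $N_\nu$ large and $s_\nu=\lceil2N_\nu\log M(\alpha_\nu)\rceil$.

Use the construction with $\omega_n=(\log n)^{1-a}$. It remains to show that $\rho(\mathcal L)=0$.

By Baker's theorem [1, Theorem 3.1] there is a $B_\nu$ such that $|\alpha_\nu^v-1|\ge v^{-B_\nu}$ for all $v\ge2$. On the support of $\rho_0$, and hence by symmetry on that of $\rho$,

$$q_\nu|z^v-1|\ge|z^{q_\nu v}-1|\ge v^{-B_\nu}-vq_\nu\ell_\nu .$$

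For large $q_\nu$ this gives $|z^v-1|>\exp(-v^{1/5})$ throughout the range $q_\nu^{1/3}\le v\le\exp\sqrt{q_\nu}$.

For $\exp\sqrt{q_\nu}<v<q_{\nu+1}^{1/3}$, the set $\{|z^v-1|\le\exp(-v^{1/5})\}$ consists of $v$ arcs of total length at most $\pi\exp(-v^{1/5})$. By (21), the sum of the $\rho$-measures of these sets is at most

$$\frac{2q_{\nu+1}^{2/3}}{G_{\nu+1}}+\frac{20\pi}{\ell_\nu}\sum_{v>\exp\sqrt{q_\nu}}\exp(-v^{1/5}).$$

This is less than $2^{-\nu}$ if the $q_\nu$ grow fast enough. The Borel–Cantelli lemma gives $\rho(\mathcal L)=0$, which completes the proof of Theorem 5. ∎
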